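# When Is Safe Shift Bribery Easy for Bucklin Voting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shift bribery is safe if it elects the briber's favourite under full compliance and, under partial compliance, never elects anyone the briber likes less than the original winner. Karia, Mallick and Dey list safe shift bribery as polynomial-time solvable for the simplified Bucklin rule. Their proof treats one kind of tie-breaking order and asserts that it extends to all others. We determine how far the result extends.

With arbitrary lexicographic tie-breaking, the problem is NP-complete, even with unit prices and one undesirable candidate. It is also NP-hard to approximate within $(n+m)^{1-\varepsilon}$, for $n$ voters and $m$ candidates. For monotone prices we classify every class of tie-breaking patterns closed under deleting candidates: the problem is in P, equivalent to minimum-cost exact bipartite matching, or NP-complete. Under the Exponential Time Hypothesis, the exponent of our algorithm is optimal up to a constant factor. For the classical Bucklin rule, the problem is NP-hard even under the orders that Karia et al. treat.

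## 1 Introduction

An election campaign tries to persuade voters to rank one candidate higher. The Shift Bribery problem models this by a briber who pays voters to move her favourite candidate $c$ upwards [3]. Voters need not do all that they are asked, and a partly executed campaign can backfire. Karia, Mallick and Dey [8] therefore introduced *safe* bribery, in which no partial execution may elect a candidate whom the briber ranks below the original winner $w$. Such candidates are called *bad*, and all others are *good*.

Apart from scoring rules, simplified Bucklin is the only rule for which [8] lists Safe Shift Bribery as polynomial-time solvable with unboundedly many candidates. The proof [8, Theorem 20] assumes that ties favour $c$ first, the other good candidates next, and the bad candidates last. It remarks that the argument extends to any tie-breaking order.

The order does affect safety. Consider the votes $w\succ c\succ b$, $\;w\succ b\succ c$ and $b\succ w\succ c$, where $b$ is bad. Candidate $w$ wins in the first round. If the first two voters move $c$ to the top, then $c$ wins. If only the first does so, then $w$ and $b$ both reach a majority in the second round. This bribery is safe exactly when ties favour $w$ over $b$.

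We show that the order also decides the complexity of the problem, and we locate the boundary. Section 2 gives the definitions. Section 3 characterises safe briberies and derives the algorithms and hardness results. Section 4 bounds the exponent from below.

### 1.1 Contribution

For simplified Bucklin, both testing safety and ordinary shift bribery are in P under every lexicographic order (Theorems 7 and 8). Nevertheless, Safe Shift Bribery is NP-complete and hard to approximate, even with unit prices and one bad candidate (Theorem 11). The extension asserted in [8] is therefore false unless P = NP. The special case treated there is indeed in P.

Our main result is the trichotomy in Table 1 (Theorem 16). We record a tie-breaking order as a *pattern*, writing $\mathtt c$ and $\mathtt w$ for $c$ and $w$, $\mathtt g$ for each other good candidate, and $\mathtt b$ for each bad one. Two numbers $\lambda\le\kappa$, read off the pattern (Definition 3), determine the complexity. The orders treated in [8] have $\kappa=0$.

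| Class of patterns | Safe Shift Bribery | Families responsible for hardness |
|---|---|---|
| $\kappa$ bounded | P | none |
| $\kappa$ unbounded, $\lambda$ bounded | equivalent to Min-Cost Exact Matching; in RP for unary prices | $\mathtt{b^*cwg^*}$, $\mathtt{cb^*wg^*}$ (Theorem 15) |
| $\lambda$ unbounded | NP-complete | $\mathtt{g^*cbwg^*}$, $\mathtt{cg^*bwg^*}$ (Theorem 11); $\mathtt{b^*gcwg^*}$, $\mathtt{b^*wcg^*}$, $\mathtt{b^*wg^*c}$ (Theorem 14) |

*Table 1. Simplified Bucklin with monotone prices, for classes closed under deleting letters $\mathtt g$ and $\mathtt b$. A star denotes any number of repetitions.*

Our algorithm has exponent $O(\kappa+1)$, and exponent $o(\kappa)$ would refute the Exponential Time Hypothesis (Theorem 17). For the classical Bucklin rule, no placement of $c$, $w$ and a single bad candidate in the order avoids NP-hardness (Theorem 12).

### 1.2 Related Work

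Elkind, Faliszewski and Slinko [3] introduce Shift Bribery. Schlotter, Faliszewski and Elkind [13] solve it in polynomial time for both Bucklin rules in the co-winner model. We use three ideas from their work: only three consecutive rounds matter, voters can be grouped by the candidate in the critical position, and two rounds can be coupled by a flow. Faliszewski et al. [4] study other attacks on Bucklin elections.

Slinko and White [14] introduce safety for strategic voting, and Hazon and Elkind [6] study its complexity. Our problems come from Karia et al. [8], whose hardness results for finding safe briberies all concern cases where ordinary bribery is already NP-hard. Obraztsova, Elkind and Hazon [11] show that tie-breaking can change the complexity of manipulation.

Exact Matching is due to Papadimitriou and Yannakakis [12] and lies in RP [10]. A preprint of Du [2] announces a deterministic polynomial-time algorithm for the bipartite case without costs; we do not use it. For the version with binary costs, which also serves as a benchmark in [1], we know of neither a polynomial-time algorithm nor an NP-hardness proof. Fitzsimmons and Hemaspaandra [5] give the first voting problems equivalent to Exact Matching, in the setting of control.

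## 2 Preliminaries

An election has $m$ candidates and $n$ voters, each of whom ranks all candidates. Let $M=\lfloor n/2\rfloor+1$, and let $N_j(a)$ be the number of voters who rank $a$ in the top $j$ positions. The *winning round* is the least $j$ such that $N_j(a)\ge M$ for some $a$.

Ties are broken by a linear order $\succ_t$. For candidates, the words "precedes" and "first" refer to this order. Among the candidates with a majority in the winning round $j$, *simplified Bucklin* elects the first. *Classical Bucklin* elects the first of those with the largest $N_j$. Except in Theorem 12, the rule is simplified Bucklin.

We write $z_+=\max(z,0)$, and $|I|$ for the length of an instance. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

### 2.1 Parameterized Complexity

A problem with parameter $k$ is in XP if it can be solved in time $|I|^{f(k)}$. It is fixed-parameter tractable if it can be solved in time $f(k)|I|^{O(1)}$. We use the following consequence of the Exponential Time Hypothesis (ETH) [7]: for some $\varepsilon>0$, 3-SAT cannot be solved in time $O(2^{\varepsilon\nu})$, where $\nu$ is the number of variables plus clauses.

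### 2.2 Problem Definition

The briber has a preference order $\succ_B$ with top candidate $c$. The original winner is $w\ne c$. A candidate $a$ is bad if $w\succ_B a$, and good otherwise. A *shift vector* $s=(s_1,\dots,s_n)$ moves $c$ up by $s_i$ positions in vote $i$.

**Definition 1.** A shift vector $s$ is *successful* if it elects $c$. It is *harmless* if no shift vector $s'\le s$ (coordinatewise) elects a bad candidate. It is *safe* if it is both.

**Definition 2** ([8]). Shift Bribery Is Safe asks whether a given shift vector is safe. In Safe Shift Bribery we are given price functions $\pi_i$ and a budget $\beta$, and we ask for a safe vector with $\sum_i\pi_i(s_i)\le\beta$.

Throughout, price functions are integer-valued and nondecreasing, with $\pi_i(0)=0$. They are encoded in binary unless stated otherwise. *Unit prices* means $\pi_i(j)=j$.

**Definition 3.** The *pattern* of an instance lists the candidates in the order $\succ_t$, using the letters $\mathtt c,\mathtt w,\mathtt g,\mathtt b$ as in Section 1.1. It determines the following numbers.

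- $p$ counts the good candidates other than $c$ that do not precede $w$. This includes $w$.
- $q_0$ counts the bad candidates that precede $w$.
- $q_1$ counts the bad candidates that precede $w$ and also precede some good candidate that precedes $c$.
- $q_2$ counts the good candidates other than $c$ that precede some bad $b$ with $c\succ_t b\succ_t w$.

We put
$$\kappa=\min(p,\,q_0+q_2),\qquad \lambda=\min(p,\,q_1+q_2).$$
A class of patterns is *hereditary* if it is closed under deleting letters $\mathtt g$ and $\mathtt b$.

Restriction to a class is understood as a promise on the input. Since $\succ_B$ is part of the input and candidates can be renamed, every pattern arises even when the lexicographic order is fixed in advance, as it is in [8].

**Definition 4** (Min-Cost Exact Matching). We are given a bipartite graph with red and blue edges, nonnegative integer edge costs $\gamma_e$, and nonnegative integers $k,\Gamma$. Is there a perfect matching with exactly $k$ red edges and cost at most $\Gamma$?

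For unary weights, deciding whether some perfect matching has a prescribed total weight is in RP [10, 12]. Using the weights $\gamma_e+[e\text{ is red}](1+\sum_f\gamma_f)$ and trying each possible cost, we see that Min-Cost Exact Matching with unary costs is in RP.

## 3 Results

We first express winning and safety in terms of a bipartite multigraph whose edges are voters. Let $\ell$ be the original winning round. With all counts taken in the original election, define
$$\begin{aligned}
X&=\{x\ne c: N_\ell(x)\ge M\}, & d(x)&=N_\ell(x)-M+1\quad(x\in X),\\
Y&=\{y\ne c: y\succ_t w,\ N_{\ell+1}(y)\ge M\}, & d(y)&=N_{\ell+1}(y)-M+1\quad(y\in Y).
\end{aligned}$$
Since $w$ is the first member of $X$, these sets are disjoint. The deficits of $c$ are
$$\delta^-=M-N_{\ell-1}(c),\qquad \delta=M-N_\ell(c),\qquad \delta^+=M-N_{\ell+1}(c).$$

A voter $i$ who originally ranks $c$ below position $\ell$ has a *label* $(x_i,y_i)$, consisting of her candidates in positions $\ell$ and $\ell+1$. Here $y_i=c$ is possible. For such a voter, the *deep* shift puts $c$ exactly in position $\ell$. If $y_i\neq c$, the *shallow* shift puts $c$ exactly in position $\ell+1$.

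For a shift vector $s$, let $Z$, $A$ and $F$ be the sets of voters in whose votes $c$ newly enters the top $\ell-1$, $\ell$ and $\ell+1$ positions, respectively. Primed sets refer to a vector $s'$. A voter in $A$ lies in $F$ exactly when $y_i\ne c$. We use three counts:

- $A(x,y)$ is the number of voters in $A$ with label $(x,y)$;
- $A(x)$ is the number of voters in $A$ with $x_i=x$;
- $F(y)$ is the number of voters in $F$ with $y_i=y$.

A set used as an argument of these counts or of $d$ indicates summation. A candidate $x\in X$ *falls* if $A(x)\ge d(x)$, and $y\in Y$ *falls* if $F(y)\ge d(y)$. Otherwise the candidate *stands*. A set falls if all its members do.

**Lemma 5.** *The winner under $s$ is determined as follows.*

*(a) If $|Z|\ge\delta^-$, then $c$ wins.*

*(b) Otherwise, take the standing members of $X$, together with $c$ if $|A|\ge\delta$. If this set is nonempty, its first member wins.*

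*(c) Otherwise, take $w$ and the standing members of $Y$, together with $c$ if $|F|\ge\delta^+$. The first of these wins.*

*Proof.* When $c$ enters the top $j$ positions of a vote, it expels exactly the candidate originally in position $j$. Otherwise the set of the top $j$ candidates is unchanged. Hence only $c$ can have a majority before round $\ell$, and (b) lists the candidates with a majority in round $\ell$. Since $w$ drops at most one position in each vote, it has a majority in round $\ell+1$. Apart from $c$, the candidates preceding $w$ with such a majority are the standing members of $Y$. ∎

Consequently, $s$ is successful if and only if one of the following holds.

- **(W1)** $|Z|\ge\delta^-$.
- **(W2)** $|A|\ge\delta$, and every member of $X$ preceding $c$ falls.
- **(W3)** $c\succ_t w$, $|F|\ge\delta^+$, $X$ falls, and every member of $Y$ preceding $c$ falls.

We turn to harmlessness. Let $X_0$ consist of the members of $X$ that precede all bad members of $X$. For a bad $b\in Y$, let $Y_b$ consist of the good members of $Y$ preceding $b$, and put
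$$\Delta_b=\max_{X'\subseteq X,\;Y'\subseteq Y_b}\bigl(d(X')+d(Y')-A(X',Y'\cup\{c\})\bigr).$$
Three conditions can prevent $b$ from winning.

- **(H1)** Some member of $Y_b$ stands.
- **(H2)** $\sum_{x\in X}\bigl(d(x)-A(x)+A(x,b)\bigr)_+\ge d(b)$.
- **(H3)** $c\succ_t b$ and $\Delta_b\ge\delta^+$.

Informally, (H2) says that making $X$ fall forces $b$ to fall. Condition (H3) says that making $X\cup Y_b$ fall gives $c$ a majority.

**Lemma 6.** *A shift vector $s$ is harmless if and only if at least one of the following holds.*

*(S1) $c$ precedes all bad members of $X$, and $d(X_0)\ge\delta$.*

*(S2) Some member of $X_0$ stands.*

*(S3) $X$ has no bad member, and every bad $b\in Y$ satisfies (H1), (H2) or (H3).*

*Proof.* $\Longleftarrow$: Let $s'\le s$. If a member of $X_0$ stands under $s'$, then the winner lies in $X_0\cup\{c\}$ and is good. This settles (S2). If $X_0$ falls under $s'$ and (S1) holds, then $|A'|\ge\delta$ and $c$ precedes all of $X\setminus X_0$. So $c$ wins, which settles (S1).

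Now let $X$ have no bad member, and suppose that $s'$ elects a bad candidate $b$. Then Lemma 5(c) applies. Under $s'$, the candidate $b\in Y$ stands and $X\cup Y_b$ falls. Moreover, $|F'|<\delta^+$ if $c\succ_t b$. We show that $b$ violates all three conditions for $s$.

Condition (H1) fails because $Y_b$ also falls under $s$.

For each $x\in X$, at least $d(x)$ voters in $A'$ have $x_i=x$. At most $A(x)-A(x,b)$ of them have $y_i\ne b$. So the sum in (H2) is at most $A'(X,b)\le F'(b)<d(b)$.

Finally, fix $X'$ and $Y'$. The set $F'$ contains at least $d(Y')$ voters with $y_i\in Y'$. It also contains at least $d(X')-A(X',Y'\cup\{c\})$ voters of $A'$ with $x_i\in X'$ and $y_i\notin Y'\cup\{c\}$. Thus $\Delta_b\le|F'|$, and (H3) fails.

$\Longrightarrow$: Suppose that (S1), (S2) and (S3) all fail. Then $X_0$ falls. If $X$ has a bad member, apply the deep shift to exactly $d(x)$ voters of $A$ with $x_i=x$, for each $x\in X_0$, and shift nobody else. Since (S1) fails, the first bad member of $X$ wins.

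Otherwise $X=X_0$, $d(X)<\delta$, and some bad $b\in Y$ violates (H1)–(H3). Build a network with sink $c$ and the following arcs:

- an arc of capacity $d(x)$ from the source to each $x\in X$;
- a unit arc from $x_i$ to $y_i$ for each $i\in A$ with $x_i\in X$ and $y_i\in Y_b\cup\{c\}$;
- an arc of capacity $d(y)$ from each $y\in Y_b$ to the sink.

Consider the cut with exactly $X'\subseteq X$ on the source side and exactly $Y'\subseteq Y_b$ on the sink side. Its capacity is $d(X\setminus X')+A(X',Y'\cup\{c\})+d(Y_b\setminus Y')$. Hence an integral maximum flow uses a set $J$ of voters with
$$|J|=d(X)+d(Y_b)-\Delta_b.\tag{1}$$

Extend $J$ to a set $A'\subseteq A$ consisting of exactly $d(x)$ voters with $x_i=x$, for each $x\in X$. In doing so, use a voter with label $(x,b)$ only when no other voter at $x$ remains. Then $A'(X,b)$ equals the sum in (H2), which is less than $d(b)$.

Apply the deep shift to $A'$. For each $y\in Y_b$, apply the shallow shift to $(d(y)-A'(X,y))_+$ further voters of $F$ with $y_i=y$. These voters exist because (H1) fails.

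The resulting vector $s'\le s$ makes $X\cup Y_b$ fall and leaves $b$ standing. It has $Z'=\emptyset$ and $|A'|<\delta$. Counting labels in $J$ as we do in $A$, we also have
$$|F'|\le d(X)-J(X,c)+\sum_{y\in Y_b}\bigl(d(y)-J(X,y)\bigr)=\Delta_b.$$
Since (H3) fails, either $b\succ_t c$ or $|F'|<\delta^+$. By Lemma 5(c), the winner is $b$ or an earlier bad candidate. ∎

### 3.1 Algorithmic Results

The first consequence confirms the statement of [8, Theorem 19] for all orders.

**Theorem 7.** *For simplified Bucklin with any lexicographic tie-breaking, Shift Bribery Is Safe is in P. Hence Safe Shift Bribery is in NP.*

*Proof.* Check success directly and apply Lemma 6. By (1), each $\Delta_b$ is found by one maximum flow computation. ∎

We next give the upper bounds of the trichotomy. Ordinary shift bribery is the case with no bad candidates, where $\kappa=0$.

**Theorem 8.** *For simplified Bucklin, Safe Shift Bribery can be solved in time $(n+m)^{O(\kappa)}|I|^{O(1)}$. It can also be reduced, in time $(n+m)^{O(\lambda)}|I|^{O(1)}$, to a disjunction of instances of Min-Cost Exact Matching whose edge costs are prices from the input.*

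*Proof.* If (H1) or (H3) holds for a bad member of $Y$, then it holds for all later ones. So when $X$ has no bad member, (S3) holds exactly when $s$ meets one of $O(m^2)$ *certificates*.

A certificate specifies an initial segment $B_0$ of the bad members of $Y$ and requires (H2) for all of $B_0$. If some bad member is left over, let $b^*$ be the first. The certificate then also makes one of two requirements: a specified $y^*\in Y_{b^*}$ stands, or $b^*$ satisfies (H3). The second is allowed only if $c\succ_t b^*$. If $X$ has a bad member, there are no certificates.

We try each success condition together with each reason for harmlessness. A reason is (S1), or (S2) with a specified candidate, or a certificate.

Two parts of the proof use the same dynamic program. It processes the voters group by group and tries every shift for each voter. For each value of a tuple of counters, it stores the least cost so far. *Local* counters are tested, used to update the *global* counters, and reset at the end of each group, including empty groups. With $r$ polynomially bounded counters, this takes $(n+m)^{O(r)}$ arithmetic operations.

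**Part 1: an algorithm with exponent $O(p)$ when $X$ has no bad member.** Here $|X|\le p$. Guess $A(x)$ for every $x\in X$. If (H3) is required, also guess the maximising set $X'$.

Group the voters by $y_i$, with one more group for unlabelled voters. The local counters of group $y$ are $F(y)$ and $A(x,y)$ for $x\in X$. Together with the guesses, they determine whether $y$ falls and whether it satisfies (H2). The global counters are $|Z|$, $|A|$, $|F|$ and the running values of $A(x)$, which verify the guesses. For (H3), one more counter accumulates
$$d(X')-A(X',c)+\sum_{y\in Y_{b^*}}\bigl(d(y)-A(X',y)\bigr)_+ .$$
These $O(p)$ counters test all the conditions.

Parts 2 and 3 together form a second algorithm, which applies to every instance.

**Part 2: safe vectors that violate (W3).** We claim that such a vector satisfies (S1), or (S2), or a certificate that has $|B_0|\le q_1$ and does not use (H3).

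Suppose that (S1) and (S2) fail. Then $X$ has no bad member and falls. If $w\succ_t c$, then (H3) is impossible and $q_1=q_0$, so the claim holds.

Let $c\succ_t w$. By (W1) or (W2), $c$ has a majority in round $\ell$, and so $|F|\ge\delta^+$. As (W3) fails, $Y$ has a standing member, and the first such member $y^*$ precedes $c$. If $y^*$ were bad, it would violate (H1) and (H3). It would also violate (H2), whose left side is at most $A(X,y^*)\le F(y^*)<d(y^*)$ because $X$ falls. Thus $y^*$ is good. The bad members of $Y$ preceding it are counted by $q_1$. They violate (H1) and (H3), so they satisfy (H2). Taking them as $B_0$ proves the claim.

Now group the voters by $x_i$, again with a group for unlabelled voters. Locally, count $A(x)$ and $A(x,b)$ for $b\in B_0$. Globally, count $|Z|$, $|A|$, $F(y^*)$ and the sums in (H2) for $b\in B_0$. These $O(q_1+1)$ counters test (W1), (W2) and all the reasons in the claim.

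**Part 3: safe vectors that satisfy (W3).** Here $c\succ_t w$, and (S2) is impossible. Given such a vector, keep exactly $d(x)$ voters of $A$ at each $x\in X$ and give them the deep shift. Give all other voters of $F$ the shallow shift, and shift nobody else. The new vector is at most the old one and has the same $F$. It is therefore harmless, satisfies (W3), and costs no more. So we consider only vectors of this form.

For these vectors, (H2) says $A(X,b)\ge d(b)$. The maximum defining $\Delta_b$ is attained with $X'=X$, because $A(x)=d(x)$ for all $x\in X$. Thus (H3) depends only on the numbers $A(X,y)$ for $y\in Y_{b^*}\cup\{c\}$.

Fix a reason for harmlessness, with $B_0=\emptyset$ in the case of (S1). Let $\Lambda=Y_{b^*}\cup\{c\}$ if (H3) is required, and $\Lambda=\{c\}$ otherwise. Then $|\Lambda|\le q_2+1$. For each $y\in\Lambda$, guess the numbers of deep and of shallow shifts with $y_i=y$. Also guess the total number $h$ of shallow shifts. The guesses determine (H3) and $|F|=d(X)-A(X,c)+h$, and we discard those that violate our requirements.

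Besides realising the guesses, we must ensure that $A(X,b)\ge d(b)$ for $b\in B_0$, which also makes $b$ fall. For each other $y\in Y$, we must keep $F(y)$ in a prescribed interval.

We express this as the choice of a subgraph of a bipartite multigraph. The left side has the vertices $x\in X$, a vertex $o_y$ for each candidate $y$, and a vertex $u_i$ for each labelled voter. The right side has a vertex $\hat y$ for each candidate and a vertex $v_i$ for each labelled voter. Voter $i$ contributes:

- blue edges $u_iv_i$ and $u_i\hat y_i$ of cost $0$;
- if $x_i\in X$, a blue edge $x_iv_i$ with the price of her deep shift;
- if $y_i\ne c$, a red edge with the price of her shallow shift, joining $v_i$ to $u_i$ if $y_i\in B_0$, and to $o_{y_i}$ otherwise.

Require degree $1$ at every $u_i$ and $v_i$, and degree $d(x)$ at $x$. The edge chosen at $v_i$ specifies the shift of voter $i$. For $y\in B_0$, the degree of $\hat y$ counts the deep shifts with $y_i=y$. For other $y$, it counts all shifts with $y_i=y$, and the degree of $o_y$ counts the shallow ones. So we need a subgraph of cost at most $\beta$, with each degree in an interval $[\mathrm{lo}(v),\mathrm{hi}(v)]\subseteq[0,n]$, and with exactly $h$ red edges.

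*Solving this directly.* Add $B_0$ to $\Lambda$ and treat its members like the other members of $\Lambda$. That is, check (H2) on the guesses and attach their red edges to $o_y$. Now $|\Lambda|\le q_0+q_2+1$, and the number of red edges is the total degree of the vertices $o_y$. Feeding these vertices through a common arc that carries exactly $h$ units gives a minimum-cost flow problem with lower bounds.

*Reducing it to matching.* Alternatively, keep $\Lambda$ unchanged and add one slack vertex on each side. Join each old vertex $v$ to the opposite slack vertex by $\mathrm{hi}(v)-\mathrm{lo}(v)$ parallel edges. Join the slack vertices by as many edges as the old graph has. All new edges are blue and free. Prescribe degree $\mathrm{hi}(v)$ at each old vertex. At each slack vertex, prescribe the sum of $\mathrm{hi}$ over the old vertices of the opposite side. The old subgraphs that extend to these degrees are exactly those that respect the intervals.

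Finally, apply Tutte's construction [15], as in [5]. Replace each vertex by as many copies as its prescribed degree. Replace each edge $e=uv$ by a free blue edge $e_ue_v$ on two new vertices. Join $e_u$ to all copies of $u$ with the cost and colour of $e$, and join $e_v$ to all copies of $v$ by free blue edges. The graph remains bipartite. Its perfect matchings represent exactly the subgraphs with the prescribed degrees, preserving the cost and the number of red edges.

**Running time.** Parts 2 and 3 have exponent $O(q_0+q_2+1)$ for the direct solution and $O(q_1+q_2+1)$ for the reduction. If $X$ has a bad member, there are no certificates and the exponent is constant. Otherwise we use Part 1 whenever its bound is smaller. ∎

### 3.2 Hardness Results

All our reductions use one way of turning a labelled multigraph into an election. A *blueprint* consists of:

- disjoint sets $X\ni w$ and $Y$, neither containing $c$;
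- $n_0$ *active* voters with labels in $(X\cup\{\bot\})\times(Y\cup\{\bot\})$;
- integers $1\le d(a)\le\deg(a)$ for $a\in X\cup Y$, where $\deg(a)$ counts the labels containing $a$;
- integers $M>n_0$ and $1\le\delta^+\le\delta\le M$;
- a *depth* in $\{1,\dots,M\}$ for each active voter, which is $1$ unless specified.

**Lemma 9.** *From a blueprint one can construct, in time polynomial in its size and $M$, an election with $n=2M-1$, winning round $\ell=|X|+|Y|+1$ and $m=O(M\ell)$. Its additional candidates are $c$ and some dummies. It has the following properties.*

1. *$N_\ell(x)=N_{\ell+1}(x)=M-1+d(x)$ for $x\in X$, and $N_\ell(y)<M\le N_{\ell+1}(y)=M-1+d(y)$ for $y\in Y$. Every dummy has $N_{\ell+1}\le1$.*
2. *The deficits of $c$ are $\delta^-=M$, $\delta$ and $\delta^+$.*
3. *Active voters have their prescribed labels, with dummies for $\bot$. An active voter of depth $e$ ranks $c$ in position $\ell+1+e$.*
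4. *The other voters, called passive, have no member of $X\cup Y$ in positions $\ell$ and $\ell+1$. They rank $c$ in position $\ell$, $\ell+1$ or $\ell+1+M$.*

*Proof.* There are $2M-1-n_0\ge M$ passive voters. Reserve one of the top $\ell-1$ positions for each $a\in X\cup Y$. Put $a$ there in exactly $M-1+d(a)-\deg(a)$ passive votes. This number lies between $0$ and $M-1$.

Put $c$ in position $\ell$ in $M-\delta$ passive votes, in position $\ell+1$ in $\delta-\delta^+$ others, and in position $\ell+1+M$ in the rest. In active votes, place $c$ and the label as in item 3.

Give each voter $\ell+1$ private dummies, and use them to fill her remaining top $\ell+1$ positions. Complete the votes arbitrarily. Since $M\ge2$, there are at least $\ell+1+M$ candidates, so all the positions used exist. Nobody has a majority in round $\ell-1$, and the stated counts follow. ∎

Except in Theorem 12, we let all of $Y$ precede $w$, and we let $w$ precede the dummies and the rest of $X$. Then $w$ wins, and $X$, $Y$ and $d$ have their earlier meanings. We are free to order $Y$ and to place $c$ anywhere in $\succ_t$. By choosing $\succ_B$, we can make any subset of $Y$ the set of bad candidates.

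**Definition 10** (Set Cover). Given a universe $U$, a family $\mathcal S$ of nonempty sets with union $U$, and an integer $k$, do some $k$ members of $\mathcal S$ cover $U$?

This problem is NP-complete [9]. We may assume $|U|\ge2$ and $2\le k<|\mathcal S|$.

The idea of the next reduction is that $c$ and a bad candidate $b$ need the same rivals removed. The briber must remove them so wastefully that every partial execution which removes them all also gives $c$ a majority.

**Theorem 11.** *For simplified Bucklin with unit prices and one bad candidate, Safe Shift Bribery is NP-complete on each of the families $\mathtt{g^*cbwg^*}$ and $\mathtt{cg^*bwg^*}$. On the first family, the least cost of a safe vector is NP-hard to approximate within $(n+m)^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1)$.*

*Proof.* Membership in NP follows from Theorem 7. Given an instance of Set Cover, put
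$$T=|U|+|\mathcal S|,\qquad L=T+k+1,\qquad \beta=|U|(L+1)+|\mathcal S|+k=(|U|+1)L-1.$$
Let $X=U\cup\{w\}$ and $Y=\mathcal S\cup\{b\}$, where only $b$ is bad. The active voters are:

- an *element voter* $(u,S)$ of depth $L$, whenever $u\in S\in\mathcal S$;
- a *set voter* $(w,S)$ of depth $1$, for each $S\in\mathcal S$;
- $k+2$ voters $(\bot,y)$ of depth $M$, for each $y\in Y$.

Choose $M>\max(n_0,\beta)$. Let $d(w)=k$, let all other values of $d$ be $1$, and put $\delta=M$ and $\delta^+=T$. The order $\succ_t$ begins with $\mathcal S,c,b,w$ for the first family and with $c,\mathcal S,b,w$ for the second.

Consider any vector of cost less than $M$. It has $|Z|,|A|<M$, and $F$ contains only element voters and set voters. In particular, $b$ stands. Call a set $S$ *hit* if $F(S)\ge1$. Lemma 5 gives two facts.

- **(P1)** Candidate $b$ wins if and only if $X$ falls, every set is hit, and $|F|<T$.
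- **(P2)** If $c$ wins, then $X$ falls and $|F|\ge T$. Conversely, $c$ wins if these two conditions hold and every set is hit.

We show that a cover by $k$ sets exists if and only if some safe vector costs at most $\beta$.

$\Longrightarrow$: Let $\mathcal K$ be such a cover. For each $u$, apply the deep shift to one element voter $(u,S)$ with $S\in\mathcal K$. Apply the deep shift to the set voters of $\mathcal K$ and the shallow shift to the other set voters. This costs $\beta$ and gives $|F|=T$. By (P2), it elects $c$.

Suppose that a partial execution elects $b$. Since $X$ falls, all the deep shifts are carried out. Since every set outside $\mathcal K$ is hit, all the shallow shifts are carried out too. Then $|F'|=T$, contradicting (P1).

$\Longleftarrow$: Let $s$ be safe and cost at most $\beta$. By (P2), $X$ falls and $|F|\ge T$. The budget allows at most $|U|$ element voters in $F$. Hence $F$ contains every set voter, and every set is hit.

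Choose from $A$ one element voter for each $u\in U$, and $k$ set voters. Let $\mathcal K$ be the family of sets appearing in their labels. It covers $U$. Apply the deep shift to the chosen voters. For each $S\notin\mathcal K$, apply the shallow shift to one voter of $F$ with $y_i=S$. The resulting $s'\le s$ makes $X$ fall and hits every set. Since $b$ does not win, (P1) gives
$$T\le|F'|=|U|+k+|\mathcal S|-|\mathcal K|.$$
Therefore $|\mathcal K|\le k$.

For inapproximability, take the first family. There, every successful vector of cost less than $M$ satisfies (W3), and so it hits every set. The preceding paragraph then extracts a cover from *any* safe vector of cost less than $M$. Thus yes-instances have a safe vector of cost at most $\beta$, and no-instances have none of cost less than $M$. We have $n+m=O(M\ell)$, while $\beta$ and $\ell$ do not depend on $M$. So a polynomially large $M$ achieves $\beta(n+m)^{1-\varepsilon}<M$. ∎

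Under the classical rule, the vote counts can do the work of the tie-breaking order.

**Theorem 12.** *For classical Bucklin with unit prices and one bad candidate $b$, Safe Shift Bribery is NP-hard. The reduction works for every placement of $c$, $w$ and $b$ in the tie-breaking order, including those with $c$ first and $b$ last.*

*Proof.* Use the candidates, active voters and budget of Theorem 11, with any order $\succ_t$. Change only the following numbers in the blueprint:
$$d(b)=k+1,\qquad d(S)=k+1+[b\succ_t S],\qquad \delta^+=T-k-[b\succ_t c].$$
The blueprint remains valid, since $\deg(y)\ge k+2$ on $Y$ and $\delta^+\ge|U|-1\ge1$. As $k\ge2$, candidate $w$ has strictly the largest count in round $\ell$ and is the original winner.

Consider a vector of cost less than $M$. If $X$ does not fall, a member of $X$ wins. Otherwise round $\ell+1$ decides. In that round, members of $X$ and dummies have counts below $M+k$. The counts of $b$, of a set $S$ and of $c$ are, respectively,
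$$M+k,\qquad M+k+[b\succ_t S]-F(S),\qquad M+k+[b\succ_t c]+|F|-T.$$
So $S$ beats $b$ exactly when it is not hit, and $c$ beats $b$ exactly when $|F|\ge T$. This proves (P1) and (P2). The equivalence with Set Cover used no other property of the rule. ∎

A second source of hardness is the need to block many bad candidates at once.

**Definition 13** (Vector Cover). We are given nonzero vectors $a_1,\dots,a_t\in\mathbb Z_{\ge0}^r$, a target $\tau\in\mathbb Z_{\ge1}^r$ and an integer $1\le k<t$, all in unary. Do some $k$ of the vectors sum to at least $\tau$ in every coordinate?

Set Cover is a special case. We may assume $\tau\le\sum_j a_j$.

**Theorem 14.** *For simplified Bucklin, Safe Shift Bribery is NP-complete on each of the families $\mathtt{b^*gcwg^*}$, $\mathtt{b^*wcg^*}$ and $\mathtt{b^*wg^*c}$. More precisely, Vector Cover in dimension $r$ reduces in polynomial time to instances from each family with $r$ bad candidates and $p\ge t$.*

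*Proof.* Let $a_{\max}$ be the largest entry of the vectors. Put $L=(k+1)a_{\max}$ and $\beta=(t-k)L$. Let $X=\{w_1,\dots,w_t\}$ with $w_1=w$, and let $Y$ contain bad candidates $b_1,\dots,b_r$. For each $j$, create:

- $a_{jz}$ *core* voters $(w_j,b_z)$ for each coordinate $z$, all of whose shifts are free;
- $L$ *spare* voters $(w_j,\bot)$, each charging $1$ for any nonzero shift.

For the first family, also add a good candidate $g$ to $Y$, with $d(g)=1$ and one active voter $(\bot,g)$. This voter and all passive voters charge $\beta+1$ for any nonzero shift. Set
$$d(w_j)=\sum_z a_{jz},\qquad d(b_z)=\tau_z,\qquad \delta=\delta^+=d(X)+\beta,\qquad M=n_0+1.$$
Choose $\succ_t$ to give the required pattern.

No affordable vector satisfies (W1), because $n_0<M$. None satisfies (W3), because either $w\succ_t c$, or $g$ precedes $c$ and stands. There are $d(X)$ core voters. Hence an affordable vector is successful exactly when $A$ consists of all core voters and $\beta$ spare voters. In that case $X$ falls.

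Let $\sigma_j\in[0,L]$ be the number of spare voters of $w_j$ in $A$. Conditions (S1) and (S2) fail. Conditions (H1) and (H3) fail because the bad candidates come first in $\succ_t$. By Lemma 6, the vector is safe exactly when
$$\sum_j(a_{jz}-\sigma_j)_+\ge\tau_z\quad\text{for every }z.\tag{2}$$

$\Longrightarrow$: Given $k$ vectors that cover $\tau$, take $\sigma_j=0$ for these and $\sigma_j=L$ for the others. This uses $\beta$ spare voters and satisfies (2).

$\Longleftarrow$: Suppose that (2) holds and $\sum_j\sigma_j=\beta$. Then $\sum_j(L-\sigma_j)=kL$. An index that contributes to (2) has $\sigma_j<a_{\max}$, and thus $L-\sigma_j>kL/(k+1)$. So at most $k$ indices contribute, and their vectors cover $\tau$. ∎

The last two families encode a matching problem.

**Theorem 15.** *For simplified Bucklin, Min-Cost Exact Matching reduces in polynomial time to Safe Shift Bribery on each of the families $\mathtt{b^*cwg^*}$ and $\mathtt{cb^*wg^*}$.*

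*Proof.* We may assume that the graph has no isolated vertices and that its sides $X$ and $Y$ both have size $r\ge\max(k,1)$. Choose any $w\in X$, make all of $Y$ bad, and let $d\equiv1$. Create one active voter for each edge, labelled by its ends. Also create $r+1$ voters $(\bot,\bot)$ whose shifts are free. Let $n_{\mathrm{blue}}$ be the number of blue edges, and put
$$\delta^+=n_{\mathrm{blue}}+r+1+k,\qquad \delta=M=1+\max(n_0,\delta^+),$$
$$K_1=\Gamma+1,\qquad K_2=(r+1)K_1,\qquad \beta=kK_2+(r-k)K_1+\Gamma.$$
A red voter $e$ charges $K_2$ for the shallow shift and $K_2+\gamma_e$ for any longer shift. A blue voter charges $0$ and $K_1+\gamma_e$, respectively. Passive voters charge $\beta+1$ for any nonzero shift.

$\Longrightarrow$: Given a suitable matching, apply the deep shift to its edges. Apply the shallow shift to all other blue voters and to the voters $(\bot,\bot)$. The cost is at most $\beta$, and $|F|=\delta^+$. Condition (W3) holds, and every member of $Y$ satisfies (H2). So the vector is safe.

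$\Longleftarrow$: An affordable safe vector has $|Z|,|A|<M$, so it satisfies (W3). Thus $F$ contains at least $k$ red voters. It contains exactly $k$, because $\beta<(k+1)K_2$. The remaining budget allows at most $r-k$ blue voters in $A$.

Since $X$ falls, $A$ has an edge at each of the $r$ vertices of $X$. It therefore has exactly $k$ red edges and $r-k$ blue edges, and their costs $\gamma_e$ sum to at most $\Gamma$.

Conditions (S1), (S2) and (H1) fail. Condition (H3) fails because $\Delta_b\le r<\delta^+$. Hence every $b\in Y$ satisfies (H2), which here says $A(X,b)\ge1$. So the $r$ edges form a perfect matching. ∎

These seven families account for all hereditary classes of unbounded $\kappa$.

**Theorem 16.** *Let $\mathcal H$ be a hereditary class of patterns. Consider Safe Shift Bribery for simplified Bucklin with monotone prices, restricted to $\mathcal H$.*

1. *If $\kappa$ is bounded on $\mathcal H$, the problem is in P.*
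2. *If $\kappa$ is unbounded and $\lambda$ is bounded, the problem is equivalent to Min-Cost Exact Matching under polynomial-time disjunctive reductions. With unary prices it is in RP.*
3. *If $\lambda$ is unbounded, the problem is NP-complete.*

*Proof.* The upper bounds follow from Theorems 7 and 8 and the remark after Definition 4. For the lower bounds, we find members of the seven families in which all starred blocks are arbitrarily long. One family then occurs with unbounded block lengths, and heredity puts that whole family in $\mathcal H$.

If $\lambda$ is unbounded, then $\min(p,q_2)$ or $\min(p,q_1)$ is unbounded.

Suppose that $p$ and $q_2$ are large. Take the last bad candidate between $c$ and $w$. It is preceded by $q_2$ good candidates other than $c$, and at least half of them lie on the same side of $c$. Deleting letters gives a long member of $\mathtt{g^*cbwg^*}$ or $\mathtt{cg^*bwg^*}$. Theorem 11 applies.

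Suppose that $p$ and $q_1$ are large. If $c\succ_t w$, the last good candidate before $c$ is preceded by $q_1$ bad candidates. This gives a long member of $\mathtt{b^*gcwg^*}$. If $w\succ_t c$, at least half of the letters $\mathtt g$ after $w$ lie on the same side of $c$. This gives a long member of $\mathtt{b^*wcg^*}$ or $\mathtt{b^*wg^*c}$. Theorem 14 applies.

Finally, suppose that $\lambda$ is bounded and $\kappa$ is not. Patterns with large $\kappa$ have large $p$, hence bounded $q_1+q_2$, and hence large $q_0$. They have $c\succ_t w$, since otherwise $q_1=q_0$. At least half of the bad candidates before $w$ lie on the same side of $c$. We obtain a long member of $\mathtt{b^*cwg^*}$ or $\mathtt{cb^*wg^*}$, and Theorem 15 applies. ∎

## 4 Parameterized Complexity Results

Theorem 8 places the problem in XP with parameter $\kappa$. Under ETH, the exponent must grow linearly, so the problem is not fixed-parameter tractable. The proof splits the standard reduction from 3-SAT to Subset Sum into blocks of digits.

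**Theorem 17.** *Assuming ETH, Safe Shift Bribery for simplified Bucklin has no algorithm with running time $f(\kappa)|I|^{o(\kappa)}$, for any function $f$. This holds even with unary prices and patterns in $\mathtt{b^*wcg^*}$.*

*Proof.* Take a 3-CNF formula with $\nu$ variables and clauses in total. Introduce a $0/1$ unknown for each literal and two slack unknowns for each clause, giving $t=2\nu$ unknowns $\xi_j$. Require the two literals of each variable to sum to $1$. Require the literals and slacks of each clause to sum to $3$. These $\nu$ equations are solvable exactly when the formula is satisfiable. Every left side is at most $5$.

Fix a constant $\rho$, and assume $\nu\ge\rho$. Divide the equations into $\rho$ nonempty groups of size at most $\lceil\nu/\rho\rceil$. Combine each group into one equation by treating its members as digits in base $6$. No carries occur, so we obtain an equivalent system
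$$\sum_j\alpha_{jz}\xi_j=\theta_z\qquad(z=1,\dots,\rho),$$
where $0\le\alpha_{jz}<K$ and $1\le\theta_z<K$ for $K=6^{\lceil\nu/\rho\rceil}$.

Every solution has $k$ ones for some $1\le k<t$. For each such $k$, form an instance of Vector Cover in dimension $2\rho$ with
$$a_j=(\alpha_{jz},\,K-\alpha_{jz})_{z\le\rho},\qquad \tau=(\theta_z,\,kK-\theta_z)_{z\le\rho}.$$
A choice of $k$ vectors covers $\tau$ exactly when it satisfies all the equations.

Theorem 14 turns this into an instance of length $(\nu K)^{O(1)}$, even with unary prices, where the constant in the exponent is absolute. Its pattern lies in $\mathtt{b^*wcg^*}$ and has $q_0=2\rho$, $q_2=0$ and $p\ge2\nu$. Hence $\kappa=2\rho$.

An algorithm as in the statement would decide the formula in time $f(2\rho)\,\nu\,(\nu K)^{o(\rho)}+(\nu K)^{O(1)}$. For any $\varepsilon>0$, a sufficiently large constant $\rho$ makes this $O(2^{\varepsilon\nu})$, contradicting ETH. ∎

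## 5 Conclusion

For simplified Bucklin, finding a cheapest shift bribery is easy, and so is testing its safety. Finding a cheapest safe one is NP-hard, even approximately. With monotone prices, the polynomial-time result of [8] extends to every hereditary class of patterns with bounded $\kappa$. Extending it to any other hereditary class would put Min-Cost Exact Matching in P. If $\lambda$ is unbounded on that class, it would give P = NP.

Theorems 14 and 15 use non-unit prices, and we leave the full classification for unit prices open. We also leave open the approximability of the NP-complete families other than $\mathtt{g^*cbwg^*}$.
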